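\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\sri}{\operatorname{sri}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\MM}{\boldsymbol M}
\newcommand{\KT}{\boldsymbol{\mathcal S}}
\newcommand{\zz}{\boldsymbol z}
\newcommand{\yy}{\boldsymbol y}
\newcommand{\uu}{\boldsymbol u}
\newcommand{\dd}{\boldsymbol d}
\newcommand{\ff}{\boldsymbol f}
\newcommand{\xxi}{\boldsymbol\xi}
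\newcommand{\ox}{\overline x}
\newcommand{\ov}{\overline v}
\newcommand{\oz}{\overline{\boldsymbol z}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Exact conditions for almost sure convergence of the stochastic
primal-dual algorithm with correction step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rosasco, Villa and V\~u proved that a stochastic primal-dual algorithm with correction step
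converges weakly almost surely on composite monotone inclusions, provided that the noise variances
$\sigma_n^2$ are summable and the step-sizes $\gamma_n$ are bounded away from zero. We remove both
assumptions and determine what replaces them. Within a class of step-sizes that contains theirs, the
primal-dual iterates converge on all problems if and only if $\sum\gamma_n^2=+\infty$,
$\sum\gamma_n^2\sigma_n^2<+\infty$, and the ratio of the primal to the dual step-size stays away from
zero. Under a standard qualification condition, the two series alone characterize convergence of the
primal iterates. In particular, the variances may tend to zero arbitrarily slowly. For constant
variance we show that every choice of step-sizes fails, and that a relaxation step restores
convergence. The characterization extends to the relaxed method. No strong monotonicity,
averaging of the output, or increasing batch size is used.
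\end{abstract}

\section{Introduction}
We study inclusions that involve a cocoercive operator $B$, a maximally monotone operator $A$ composed
with a linear map $L$, and a subspace constraint, when only unbiased random estimates of $B$ are
available. This is the usual situation when $B$ is an expectation. A method suited to this structure is
the predictor-corrector primal-dual iteration, introduced for convex problems in
\cite{LV11,CHZ13,DST15}. Each iteration evaluates $B$ once, computes one resolvent, and inverts no
linear operator. Let $\gamma_n$ and $\tau_n/\gamma_n$ denote its primal and dual step-sizes, and let
$\beta$ be the cocoercivity constant of $B$. For deterministic convex problems and constant step-sizes,
Li and Yan \cite{LY17} obtained the optimal range $\gamma<2\beta$, $\tau\|L\|^2<4/3$.

Rosasco, Villa and V\~u \cite{RVV16} extended the method to stochastic monotone inclusions. Their main
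result \cite[Theorem 3.2]{RVV16} gives almost sure weak convergence of the primal and dual iterates. It
asks that $(\gamma_n)_{n\in\NN}$ decrease from a value below $\beta$, that $(\tau_n)_{n\in\NN}$ increase
subject to a bound of the type $\tau_n\|L\|^2<1$, and that
\begin{equation}\label{e:old}
\inf_{n\in\NN}\gamma_n>0\quad\text{and}\quad\sum_{n\in\NN}\sigma_n^2<+\infty,
\end{equation}
where $\sigma_n^2$ is the conditional variance of the $n$th estimate. If the estimates are empirical
means, \eqref{e:old} calls for batches of superlinear size. Conditions of the same nature are used for
stochastic forward-backward and primal-dual splitting in \cite{CP16}. Vanishing step-sizes have been
analyzed for convex minimization, either under strong convexity \cite{ZZ20} or for averages of the
iterates of a related method \cite{BHS19}. Non-vanishing variance is also allowed in stochastic
Krasnosel'ski\u{\i}--Mann iterations \cite{BC24,CCP26}. These need an unbiased estimate of a fixed
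nonexpansive operator, which is not what one obtains when the noise passes through a resolvent.

In this paper we find the exact replacement for \eqref{e:old}. We allow relaxation parameters
$\lambda_n\in\left]0,1\right]$, the algorithm of \cite{RVV16} being the case $\lambda_n\equiv1$. The
step-sizes need not be monotone and may reach the bounds of \cite{LY17}
(Definition~\ref{d:adm}). For such parameters, we prove that the primal-dual iterates converge weakly
almost surely if
\begin{equation}\label{e:new}
\sum_{n\in\NN}\lambda_n\gamma_n^2=+\infty,\qquad
\sum_{n\in\NN}\lambda_n\gamma_n^2(\lambda_n+\tau_n)\sigma_n^2<+\infty,\qquad
\inf_{n\in\NN}\frac{\gamma_n^2}{\tau_n}>0.
\end{equation}
Under a qualification condition, the primal iterates converge without the third requirement. This
covers vanishing $\gamma_n$ with constant $\tau_n$, where the natural metric of the algorithm
degenerates. Conversely, when $\lambda_n\equiv1$ or $(\sigma_n)_{n\in\NN}$ is bounded, we construct a
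counterexample for \emph{every} sequence of parameters in our class that violates \eqref{e:new}.
As a consequence, the original algorithm can handle any sequence $\sigma_n\to0$, and its relaxed form
can handle bounded, and even growing, variances with one sample per iteration. We also show that, without
relaxation, no step-sizes at all can handle constant variance.

With vanishing step-sizes, the quasi-Fej\'er argument of \cite{RVV16} only shows that a residual is small
along a subsequence. This does not identify the weak cluster points. Our main tool is a second Lyapunov
function, the squared distance from the pair (iterate, $0$) to the graph of the Kuhn--Tucker operator.
We show that it is an almost supermartingale, also when the metric degenerates.

Section~\ref{s:prel} fixes the notation and studies this function. Section~\ref{s:main} contains the
algorithm and the convergence theorem, and Section~\ref{s:nec} the converse results.
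Section~\ref{s:appl} gives an application to sums of composite operators. The following problem, taken
from \cite{RVV16}, is considered throughout.

\begin{problem}\label{p:1}
Let $\HH$ and $\GG$ be separable real Hilbert spaces and let $V\subset\HH$ be a closed vector subspace,
with normal cone operator $N_V$. Suppose that $B\colon\HH\to\HH$ is $\beta$-cocoercive for some
$\beta>0$, that $A\colon\GG\to2^{\GG}$ is maximally monotone, and that $L\colon\HH\to\GG$ is linear and
bounded. Set
\begin{align*}
\mathcal P&=\{x\in\HH\mid 0\in Bx+L^*A(Lx)+N_Vx\},\\
\mathcal D&=\{v\in\GG\mid 0\in-L(B+N_V)^{-1}(-L^*v)+A^{-1}v\}.
\end{align*}
Assuming that $\mathcal P\neq\varnothing$, find a point of $\mathcal P\times\mathcal D$.
\end{problem}
The set of Kuhn--Tucker points
\[
\KT=\{(x,v)\in\HH\times\GG\mid -L^*v\in Bx+N_Vx\ \text{and}\ v\in A(Lx)\}
\]
has projections $\mathcal P$ and $\mathcal D$. The qualification condition mentioned above is
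\begin{equation}\label{e:cq}
0\in\sri\big(\dom A-L(V)\big),
\end{equation}
which means that the cone generated by $\dom A-L(V)$ is a closed vector subspace. It holds, for
example, if $\dom A=\GG$ or $L(V)=\GG$. It is assumed only where stated.

\section{Notation and preliminary results}\label{s:prel}
We use the notation of \cite{BC17}. Thus $\dom$, $\ran$, $\gra$ and $\zer$ denote the domain, range,
graph and set of zeros of an operator, $J_A=(\Id+A)^{-1}$ is the resolvent of $A$, and $P_V$ is the
projector onto $V$. Cocoercivity means that $\scal{x-y}{Bx-By}\geq\beta\|Bx-By\|^2$ for all $x$ and
$y$. For a self-adjoint strongly positive operator $Q$ we write $\|v\|_Q^2=\scal{Qv}{v}$. The
positive and negative parts of $t\in\RR$ are $t^+$ and $t^-$, and ``a.s.'' means almost surely.

The following facts can be found in \cite[Chapters 20, 23 and 25]{BC17}. A maximally monotone operator
has an everywhere defined nonexpansive resolvent, and its graph is sequentially closed in the
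weak$\times$strong topology. Its sum with an everywhere defined monotone Lipschitz operator is
maximally monotone. If $A$ is maximally monotone and $0\in\sri(\dom A-\ran L)$, then $L^*AL$ is
maximally monotone.

\begin{lemma}[{\cite[Theorem 1]{RS71}}]\label{l:rs}
Let $(Z_n)$, $(t_n)$, $(X_n)$ and $(Y_n)$ be nonnegative random sequences adapted to a filtration
$(\FF_n)$. Suppose that, almost surely, $\sum_n(t_n+X_n)<+\infty$ and
$\E[Z_{n+1}|\FF_n]\leq(1+t_n)Z_n+X_n-Y_n$ for every $n$. Then, almost surely, $(Z_n)$ has a finite limit
and $\sum_nY_n<+\infty$.
\end{lemma}

In the rest of this section we consider Problem~\ref{p:1} with $V=\HH$. For $\rho>0$, let
$\scal{\cdot}{\cdot}_\rho$ be the scalar product on $\HH\times\GG$ with norm
$\|(x,v)\|_\rho^2=\|x\|^2+\rho\|v\|^2$, and set
\[
\MM_\rho\colon(x,v)\mapsto\{Bx+L^*v\}\times\rho^{-1}(A^{-1}v-Lx),\qquad\MM=\MM_1.
\]
Then $\MM_\rho$ is maximally monotone for $\scal{\cdot}{\cdot}_\rho$, and $\zer\MM_\rho=\KT$. Define
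the continuous function
\begin{equation}\label{e:psi}
\begin{aligned}
\Psi_\rho(\zz)&=\inf\big\{\|\zz-\yy\|_\rho^2+\|\uu\|_\rho^2\ \big|\ (\yy,\uu)\in\gra\MM_\rho\big\}\\
&=\inf\big\{\|\zz-\yy\|_\rho^2+\|a\|^2+\rho^{-1}\|b\|^2\ \big|\ (\yy,(a,b))\in\gra\MM\big\}.
\end{aligned}
\end{equation}
The next lemma describes its dependence on $\rho$. The second estimate is the one that can be summed
when $\rho\to0$.

\begin{lemma}\label{l:metric}
The following hold.
\begin{enumerate}
\item\label{l:m1} $\Psi_{\rho'}\leq\max\{\rho/\rho',\rho'/\rho\}\Psi_\rho$ for all $\rho,\rho'>0$.
\item\label{l:m2} Suppose that \eqref{e:cq} holds and let $R>0$. There exists $C$ such that, whenever
$0<\rho'\leq\rho\leq R$ and $\|\zz\|_\rho\leq R$,
\[
\Psi_{\rho'}(\zz)\leq\Psi_\rho(\zz)+C\big(\rho^{1/4}-(\rho')^{1/4}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:m1}: Compare the terms in the second line of \eqref{e:psi}.

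\ref{l:m2}: Let $W$ be the cone generated by $\dom A-\ran L$. It is a closed subspace that contains
$\dom A$, and therefore also $\ran L$. Hence $L^*$ vanishes on $W^\perp$ and, by maximality,
$Ay+W^\perp=Ay$ for every $y\in\GG$.

Consider a set of quadruples $(x,v,a,b)$ with $(a,b)\in\MM(x,v)$, on which $x$, $a$, $b$ and
$\scal{b}{v}$ are bounded. We claim that $P_Wv$ is bounded on this set. Indeed, $L^*v=a-Bx$ is bounded
and $v\in A(Lx+b)$. For fixed $(\hat y,\hat v)\in\gra A$ and $\hat x\in\HH$, the monotonicity of $A$
gives
\[
\scal{\hat y-L\hat x}{v}\leq\scal{x-\hat x}{L^*v}+\scal{b}{v}-\scal{Lx+b-\hat y}{\hat v},
\]
and the right-hand side is bounded. Thus $\scal{h}{v}$ is bounded above for each $h\in W$, and the
claim follows from the uniform boundedness principle.

Below, $C$ denotes constants that depend only on $R$ and on the problem. Fix $\rho$ and $\zz$ as in the
statement and set, for $s\geq1/2$,
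\[
F(s)=\inf\big\{\|\zz-\yy\|_\rho^2+\|a\|^2+s\rho^{-1}\|b\|^2\ \big|\ (\yy,(a,b))\in\gra\MM\big\}.
\]
The function $F$ is concave and nondecreasing, $F(1)=\Psi_\rho(\zz)$, and
$\Psi_{\rho'}(\zz)\leq F(\rho/\rho')$. Testing with a fixed point of $\KT$ gives $F\leq C$. Choose
$\yy=(x,v)$ and $(a,b)\in\MM\yy$ that attain $F(1/2)$ up to $\rho^{1/4}$. Then
\[
\|x\|+\|a\|+\rho^{1/2}\|v\|+\rho^{-1/2}\|b\|\leq C.
\]
The operator $T=B+L^*AL$ is maximally monotone. Set $x'=J_T(x+a)$ and $a'=x+a-x'$, so that
$\|x'\|+\|a'\|\leq C$. There exists $v'$ such that $(a',0)\in\MM(x',v')$. Adding to $v'$ an element of
$W^\perp$, we may assume that $v-v'\in W$. The claim, applied to all the quadruples $(x,v,a,b)$ and
$(x',v',a',0)$ that arise in this way, gives $\|v-v'\|\leq C$. Since $a-a'=x'-x$, the monotonicity of
$\MM$ yields
\[
\|x-x'\|^2=\|a-a'\|^2\leq\scal{v-v'}{b}\leq C\rho^{1/2}.
\]
Hence $\|\yy-(x',v')\|_\rho+\|a-a'\|\leq C\rho^{1/4}$. Testing with $((x',v'),(a',0))$, we obtain
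$F(s)\leq F(1/2)+C\rho^{1/4}$ for every $s\geq1/2$. For $s\geq1$, concavity also gives
$F(s)-F(1)\leq2(s-1)(F(1)-F(1/2))$. Therefore
\[
F(s)-F(1)\leq C\rho^{1/4}\min\{1,2(s-1)\}\leq3C\rho^{1/4}(1-s^{-1})\leq12C\rho^{1/4}(1-s^{-1/4}).
\]
It remains to take $s=\rho/\rho'$.
\end{proof}

\section{Algorithm and almost sure convergence}\label{s:main}
For $\lambda_n\equiv1$, the following iteration is \cite[Algorithm 3.1]{RVV16}.

\begin{algorithm}\label{a:1}
Fix a bounded, self-adjoint, strongly positive operator $U$ on $\GG$ and, for every $n\in\NN$, numbers
$\gamma_n>0$, $\tau_n>0$ and $\lambda_n\in\left]0,1\right]$. Let $x_0$, $v_0$ and $(r_n)_{n\in\NN}$ be
square integrable random variables with values in $V$, $\GG$ and $\HH$, respectively. Set
\begin{equation}\label{e:alg}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
p_n=P_V\big(x_n-\gamma_n(L^*v_n+r_n)\big)\\[1mm]
w_n=J_{\frac{\tau_n}{\gamma_n}UA^{-1}}\big(v_n+\frac{\tau_n}{\gamma_n}ULp_n\big)\\[1mm]
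q_n=P_V\big(x_n-\gamma_n(L^*w_n+r_n)\big)\\[1mm]
(x_{n+1},v_{n+1})=(1-\lambda_n)(x_n,v_n)+\lambda_n(q_n,w_n).
\end{array}
\right.
\end{equation}
\end{algorithm}
All the maps in \eqref{e:alg} are Lipschitz continuous, so the iterates are square integrable.

\begin{definition}\label{d:adm}
Let $\Lambda>0$ satisfy $\|U^{1/2}LP_V\|\leq\Lambda$, and set $\kappa_n=\tau_n\Lambda^2$ and
$\rho_n=\gamma_n^2/\tau_n$. The parameters are \emph{admissible} if
\begin{itemize}
\item[(a)] $\limsup\gamma_n<2\beta$;
\item[(b)] either $\limsup\kappa_n<1$, or $1/3<\liminf\kappa_n\leq\limsup\kappa_n<4/3$;
\item[(c)] $\rho_{n+1}\leq(1+\eta_n)\rho_n$ for a summable nonnegative sequence $(\eta_n)_{n\in\NN}$.
\end{itemize}
\end{definition}
Condition (b) holds whenever $(\kappa_n)_{n\in\NN}$ has a limit smaller than $4/3$. The number $\rho_n$
is the ratio of the primal to the dual step-size, and (c) is the variable metric condition of
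\cite{CV13} without a uniform lower bound. Under (c), the positive sequences $(\rho_n)$ and
$(\rho_n^{1/4})$ are bounded and their positive increments are summable. Thus both have bounded
variation. In particular, $(\rho_n)$ has a limit $\rho_\infty$, which is positive if and only if
$\inf_n\rho_n>0$.

\begin{theorem}\label{t:1}
Apply Algorithm~\ref{a:1} with admissible parameters to Problem~\ref{p:1}. Let $(\FF_n)_{n\in\NN}$ be a
filtration to which $(x_n,v_n)_{n\in\NN}$ and a nonnegative sequence $(\sigma_n)_{n\in\NN}$ are adapted,
and suppose that
\begin{equation}\label{e:noise}
(\forall n\in\NN)\quad\E[r_n|\FF_n]=Bx_n\quad\text{and}\quad
\E[\|r_n-Bx_n\|^2|\FF_n]\leq\sigma_n^2(1+\|x_n\|^2),
\end{equation}
\begin{equation}\label{e:series}
\sum_{n\in\NN}\lambda_n\gamma_n^2=+\infty\quad\text{and}\quad
\sum_{n\in\NN}\lambda_n\gamma_n^2(\lambda_n+\tau_n)\sigma_n^2<+\infty\quad\text{a.s.}
\end{equation}
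Suppose also that $\inf_n\rho_n>0$ or that \eqref{e:cq} holds. Then the following are true almost surely.
\begin{enumerate}
\item\label{t:1i} $(x_n)_{n\in\NN}$ converges weakly to a $\mathcal P$-valued random variable $x$.
\item\label{t:1ii} If $\inf_n\rho_n>0$, then $(v_n)_{n\in\NN}$ converges weakly to a random variable $v$
such that $(x,v)\in\KT\subset\mathcal P\times\mathcal D$.
\item\label{t:1iii} $Bx_n\to Bx$ strongly and $\sum_{n\in\NN}\lambda_n\gamma_n\|Bx_n-Bx\|^2<+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The primal iterates lie in $V$. Replace $\HH$, $B$, $L$, $A$, $r_n$, $v_n$, $w_n$ by
\[
V,\quad P_VB|_V,\quad U^{1/2}L|_V,\quad U^{-1/2}AU^{-1/2},\quad P_Vr_n,\quad U^{-1/2}v_n,\quad
U^{-1/2}w_n.
\]
This preserves the hypotheses, maps $\KT$ onto the new Kuhn--Tucker set, and gives \eqref{e:alg} with
$V=\HH$, $U=\Id$ and $\|L\|\leq\Lambda$. We work in this setting. The products $\scal{y-y'}{By-By'}$
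with $y,y'\in V$ are unchanged. We will obtain \ref{t:1iii} from bounds on such products, so it will hold
for the original operator $B$.

Write $\E_n=\E[\,\cdot\,|\FF_n]$, $\zz_n=(x_n,v_n)$, $\alpha_n=\lambda_n\gamma_n^2$, and
\begin{gather*}
\xi_n=r_n-Bx_n,\qquad\nu_n=\E_n\|\xi_n\|^2,\qquad e_n=(\lambda_n+2\kappa_n)\nu_n,\\
\dd_n=\big(Bx_n+L^*w_n,\ \gamma_n^{-1}(v_n-w_n)\big),\qquad\Delta_n=\E_n\|\dd_n\|_{\rho_n}^2.
\end{gather*}
Set $\theta=0$ if the first alternative in (b) holds, and $\theta=2/3$ otherwise. Fix $n_0\geq1$ such
that (a) and this alternative hold with the supremum and infimum over $n\geq n_0$ in place of the upper
and lower limits. In the one-step estimates we take $n\geq n_0$ and drop the index $n$. The letters
$\delta$ and $C$ denote positive constants independent of $n$, which may change from line to line.

By the definition of $w$,
\begin{equation}\label{e:incl}
Lp+\rho\gamma^{-1}(v-w)\in A^{-1}w.
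\end{equation}
Let $\widetilde w$ be the value that $w$ takes when $r$ is replaced by $Bx$. It is $\FF_n$-measurable and
$\|w-\widetilde w\|\leq\tau\Lambda\|\xi\|$. Since $\E_n\xi=0$,
\begin{equation}\label{e:corr}
\big|\E_n\scal{\xi}{Bx+L^*w}\big|=\big|\E_n\scal{\xi}{L^*(w-\widetilde w)}\big|\leq\kappa\nu.
\end{equation}

\medskip\noindent\emph{Step 1: a quasi-Fej\'er inequality.}
Let $\oz=(\ox,\ov)\in\KT$ and $Q=\Id-\theta\Lambda^{-2}LL^*$, so that
$\frac13\|\cdot\|^2\leq\|\cdot\|_Q^2\leq\|\cdot\|^2$. Define
$\Phi_\rho(x,v)=\|x-\ox\|^2+\rho\|v-\ov\|_Q^2$ and
\begin{gather*}
m=\scal{x-\ox}{Bx-B\ox},\qquad h=x-\ox-\gamma(r-B\ox),\\
g=\Lambda^{-1}L^*(v-\ov),\qquad g'=\Lambda^{-1}L^*(w-\ov).
\end{gather*}
As $B\ox=-L^*\ov$, we have $p-\ox=h-\gamma\Lambda g$ and $q-\ox=h-\gamma\Lambda g'$. From
\eqref{e:incl}, $L\ox\in A^{-1}\ov$, and monotonicity,
\[
0\leq2\gamma\Lambda\scal{h-\gamma\Lambda g}{g'}+\rho\big(\|v-\ov\|^2-\|w-\ov\|^2-\|v-w\|^2\big).
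\]
Adding the expansion of $\|h-\gamma\Lambda g'\|^2$ and using $\gamma^2\Lambda^2=\rho\kappa$, we get
\begin{equation}\label{e:basic}
\Phi_\rho(q,w)\leq\|h\|^2+\rho\|v-\ov\|_Q^2-\rho\Gamma,
\end{equation}
where
\[
\Gamma=\|v-w\|^2-\kappa\|g-g'\|^2+(\kappa-\theta)\|g\|^2+\theta\|g'\|^2.
\]
Note that $\|g-g'\|\leq\|v-w\|$. If $\theta=0$, then $\Gamma\geq(1-\kappa)\|v-w\|^2+\kappa\|g\|^2$ and
$\kappa\|g'\|^2\leq2\kappa\|g\|^2+2\|v-w\|^2$. If $\theta=2/3$, then
\[
\Gamma=\big(\|v-w\|^2-\|g-g'\|^2\big)
+\Big[\tfrac13\|g\|^2+2(\kappa-1)\scal{g}{g'}+\big(\tfrac53-\kappa\big)\|g'\|^2\Big].
\]
The form in square brackets has determinant $(\kappa-\frac13)(\frac43-\kappa)$, so it is positive
definite uniformly in $n\geq n_0$. In both cases,
\[
\Gamma\geq\delta\big(\|v-w\|^2+\kappa\|g'\|^2\big).
\]
Moreover, cocoercivity, $\gamma<2\beta$, and $Bx+L^*w=Bx-B\ox+\Lambda g'$ give
\begin{align*}
\E_n\|h\|^2&\leq\|x-\ox\|^2-\gamma(2-\gamma/\beta)m+\gamma^2\nu,\\
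\gamma^2\|\dd\|_\rho^2&\leq4\gamma m+2\rho\kappa\|g'\|^2+\rho\|v-w\|^2.
\end{align*}
Thus \eqref{e:basic} implies
\begin{equation}\label{e:unrel}
\E_n\Phi_\rho(q,w)\leq\Phi_\rho(\zz)-\delta(\gamma m+\gamma^2\Delta)+\gamma^2\nu.
\end{equation}
The relaxation step satisfies
\[
\Phi_\rho(\zz_{n+1})\leq(1-\lambda)\Phi_\rho(\zz)+\lambda\Phi_\rho(q,w)-\lambda(1-\lambda)\|q-x\|^2,
\]
and, by \eqref{e:corr}, $\E_n\|q-x\|^2=\gamma^2\E_n\|\xi+Bx+L^*w\|^2\geq\gamma^2(1-2\kappa)\nu$. Since
$1-(1-\lambda)(1-2\kappa)\leq\lambda+2\kappa$, we deduce from \eqref{e:unrel} that
\begin{equation}\label{e:fejer}
\E_n\Phi_{\rho_n}(\zz_{n+1})\leq\Phi_{\rho_n}(\zz_n)
-\delta(\lambda_n\gamma_nm_n+\alpha_n\Delta_n)+\alpha_ne_n.
\end{equation}
So far we have used only admissibility and $\E_n\xi_n=0$.

Now $\Phi_{\rho_n}(\zz_n)\leq(1+\eta_{n-1})\Phi_{\rho_{n-1}}(\zz_n)$ and, by \eqref{e:noise},
\[
\alpha_ne_n\leq\alpha_n(\lambda_n+2\kappa_n)\sigma_n^2\big(1+2\|\ox\|^2+2\Phi_{\rho_{n-1}}(\zz_n)\big).
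\]
By \eqref{e:series}, Lemma~\ref{l:rs} applies to $Z_n=\Phi_{\rho_{n-1}}(\zz_n)$. Hence, almost surely,
\begin{equation}\label{e:sum}
\big(\Phi_{\rho_{n-1}}(\zz_n)\big)_{n\geq1}\ \text{converges}\quad\text{and}\quad
\sum_{n\in\NN}\big(\lambda_n\gamma_nm_n+\alpha_n(\Delta_n+e_n)\big)<+\infty.
\end{equation}
In particular, $\|\zz_n\|_{\rho_{n-1}}$ and $\|\zz_n\|_{\rho_n}$ are bounded a.s.

\medskip\noindent\emph{Step 2: two estimates on the distance to the graph.}
We show that
\begin{align}
\Psi_{\rho_n}(\zz_n)&\leq C(\Delta_n+e_n),\label{e:psi1}\\
\E_n\Psi_{\rho_n}(\zz_{n+1})&\leq\Psi_{\rho_n}(\zz_n)+C\alpha_n(\Delta_n+e_n).\label{e:psi2}
\end{align}
Set $\xxi=(\xi,0)$ and $\ff=(Bx+L^*v,\gamma^{-1}(v-w))$. By \eqref{e:alg} and \eqref{e:incl},
\begin{equation}\label{e:hpe}
\zz_{n+1}=\zz-\lambda\gamma(\dd+\xxi),\quad(p,w)=\zz-\gamma(\ff+\xxi),\quad
\dd+(Bp-Bx,0)\in\MM_\rho(p,w).
\end{equation}
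Also $\|\ff-\dd\|_\rho=\|L^*(v-w)\|\leq\sqrt\kappa\,\|\dd\|_\rho$, so that
$\|\ff\|_\rho\leq3\|\dd\|_\rho$. Test \eqref{e:psi} with the point of $\gra\MM_\rho$ in \eqref{e:hpe}.
Since $B$ is $\beta^{-1}$-Lipschitz,
\[
\Psi_\rho(\zz)\leq2\|\dd\|_\rho^2+(1+2\beta^{-2})\gamma^2\big(18\|\dd\|_\rho^2+2\|\xi\|^2\big).
\]
Applying $\E_n$ gives \eqref{e:psi1}, because $\gamma^2\nu=\Lambda^{-2}\rho\kappa\nu$ and the sequences
$(\gamma_n)$ and $(\rho_n)$ are bounded.

To prove \eqref{e:psi2}, fix a deterministic pair $(\yy,\uu)\in\gra\MM_\rho$ and move it by an exact
proximal step of length $\mu=\lambda\gamma$:
\[
\yy'=(x',v')=J_{\mu\MM_\rho}\yy,\qquad\uu'=\mu^{-1}(\yy-\yy')\in\MM_\rho\yy'.
\]
Monotonicity gives $\scal{\uu'}{\uu-\uu'}_\rho\geq0$, hence $\|\uu'\|_\rho\leq\|\uu\|_\rho$. From
$\zz_{n+1}-\yy'=(\zz-\yy')-\mu(\dd+\xxi)$ and $\zz-\yy=(\zz-\yy')-\mu\uu'$ we obtain
\begin{equation}\label{e:exp}
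\|\zz_{n+1}-\yy'\|_\rho^2=\|\zz-\yy\|_\rho^2-2\mu\scal{\zz-\yy'}{\dd+\xxi-\uu'}_\rho
+\mu^2\big(\|\dd+\xxi\|_\rho^2-\|\uu'\|_\rho^2\big).
\end{equation}
The operator $\MM_\rho$ remains monotone when the term $Bx$ is deleted from it. By \eqref{e:hpe}, this
gives $\scal{(p,w)-\yy'}{\dd-\uu'}_\rho\geq\scal{p-x'}{Bx-Bx'}$, that is,
\[
\scal{\zz-\yy'}{\dd-\uu'}_\rho\geq\scal{p-x'}{Bx-Bx'}+\gamma\scal{\ff+\xxi}{\dd-\uu'}_\rho.
\]
We estimate the two terms on the right. We have $\E_np=x-\gamma(Bx+L^*v)$ and
$\|Bx+L^*v\|^2\leq\E_n\|\ff\|_\rho^2\leq9\Delta$. By cocoercivity and Young's inequality,
\[
\E_n\scal{p-x'}{Bx-Bx'}\geq-\frac{\gamma^2}{4\beta}\|Bx+L^*v\|^2\geq-\frac92\gamma\Delta.
\]
By \eqref{e:corr} and $\|\ff\|_\rho\leq3\|\dd\|_\rho$,
\[
\E_n\scal{\ff+\xxi}{\dd-\uu'}_\rho\geq-3\Delta-\frac92\Delta-\frac12\|\uu\|_\rho^2-\kappa\nu.
\]
Finally, $\E_n\scal{\zz-\yy'}{\xxi}_\rho=0$ and
$\mu^2\E_n\|\dd+\xxi\|_\rho^2\leq2\alpha\lambda(\Delta+\nu)$. Insert these bounds in \eqref{e:exp} and
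test $\Psi_\rho(\zz_{n+1})$ with $(\yy',\uu')$. Since $\mu\gamma=\alpha$,
\[
\E_n\Psi_\rho(\zz_{n+1})\leq\|\zz-\yy\|_\rho^2+(1+\alpha)\|\uu\|_\rho^2+\alpha(26\Delta+2e)
\quad\text{a.s.}
\]
Taking the infimum over a countable dense subset of $\gra\MM_\rho$, we get
\[
\E_n\Psi_\rho(\zz_{n+1})\leq(1+\alpha)\Psi_\rho(\zz)+\alpha(26\Delta+2e).
\]
Bounding $\alpha\Psi_\rho(\zz)$ by \eqref{e:psi1} gives \eqref{e:psi2}.

\medskip\noindent\emph{Step 3: the distance to the graph tends to zero.}
The variable $\chi_n=\Psi_{\rho_n}(\zz_n)-\Psi_{\rho_{n-1}}(\zz_n)$ is $\FF_n$-measurable. Consider an
outcome for which $\|\zz_n\|_{\rho_{n-1}}$ is bounded. Then
$\Psi_{\rho_{n-1}}(\zz_n)\leq\|\zz_n-\oz\|_{\rho_{n-1}}^2$ is bounded too. With a constant that depends
on the outcome, Lemma~\ref{l:metric} gives
\[
\chi_n^+\leq
\begin{cases}
C|\rho_n-\rho_{n-1}|&\text{if }\inf_k\rho_k>0,\\
C\big(\eta_{n-1}+|\rho_n^{1/4}-\rho_{n-1}^{1/4}|\big)&\text{if \eqref{e:cq} holds.}
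\end{cases}
\]
In the second case we used part \ref{l:m1} of the lemma when $\rho_n\geq\rho_{n-1}$, and part
\ref{l:m2} otherwise. So $\sum_n\chi_n^+<+\infty$ a.s. Write \eqref{e:psi2} as
\[
\E_n\Psi_{\rho_n}(\zz_{n+1})\leq\Psi_{\rho_{n-1}}(\zz_n)+\chi_n^++C\alpha_n(\Delta_n+e_n)-\chi_n^-.
\]
By \eqref{e:sum} and Lemma~\ref{l:rs}, $\Psi_{\rho_{n-1}}(\zz_n)$ converges and
$\sum_n|\chi_n|<+\infty$ a.s. Therefore $\Psi_{\rho_n}(\zz_n)$ converges a.s. On the other hand,
\eqref{e:sum} and \eqref{e:psi1} give $\sum_n\alpha_n\Psi_{\rho_n}(\zz_n)<+\infty$ a.s., while
$\sum_n\alpha_n=+\infty$. It follows that
\begin{equation}\label{e:zero}
\Psi_{\rho_n}(\zz_n)\to0\quad\text{a.s.}
\end{equation}

\medskip\noindent\emph{Step 4: weak convergence.}
Almost surely, \eqref{e:zero} holds and \eqref{e:sum} holds for all $\oz$ in a countable dense subset of
$\KT$. Fix such an outcome. Subtracting the functions $\Phi$ associated with two points $(\ox,\ov)$ and
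$(\hat x,\hat v)$ of this subset shows that
\begin{equation}\label{e:opial}
\scal{x_n}{\ox-\hat x}+\rho_{n-1}\scal{v_n}{Q(\ov-\hat v)}\quad\text{converges.}
\end{equation}
Since $(x_n,\rho_{n-1}v_n)$ is bounded, \eqref{e:opial} extends to any two points of $\KT$. By
\eqref{e:zero}, there are $\yy_n=(x_n',v_n')$ and $(a_n,b_n)\in\MM\yy_n$ such that
$\|\zz_n-\yy_n\|_{\rho_n}\to0$, $a_n\to0$ and $\rho_n^{-1/2}b_n\to0$. As $\rho_n^{1/2}v_n'$ is bounded,
\begin{equation}\label{e:res}
x_n-x_n'\to0,\qquad a_n\to0,\qquad b_n\to0,\qquad\scal{v_n'}{b_n}\to0.
\end{equation}

Suppose that $\rho_\infty>0$. Then $(\zz_n)$ is bounded and $\zz_n-\yy_n\to0$. By the closedness of
$\gra\MM$, every weak cluster point of $(\zz_n)$ lies in $\KT$. If $(\ox,\ov)$ and $(\hat x,\hat v)$ are
two of them, \eqref{e:opial} gives $\|\ox-\hat x\|^2+\rho_\infty\|\ov-\hat v\|_Q^2=0$. Thus $(\zz_n)$
converges weakly to a point of $\KT$.

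Suppose that $\rho_\infty=0$. Then \eqref{e:cq} holds and $T=B+L^*AL$ is maximally monotone. Let
$(y,a)\in\gra T$ and choose $y^*\in\GG$ with $(a,0)\in\MM(y,y^*)$. By monotonicity,
\[
\scal{x_n'-y}{a_n-a}+\scal{v_n'-y^*}{b_n}\geq0.
\]
By \eqref{e:res}, every weak cluster point $\ox$ of the bounded sequence $(x_n)$ satisfies
$\scal{\ox-y}{-a}\geq0$. Maximality gives $\ox\in\zer T=\mathcal P$. Since $\rho_{n-1}^{1/2}v_n$ is
bounded, $\rho_{n-1}v_n\to0$. So \eqref{e:opial} says that $\scal{x_n}{\ox-\hat x}$ converges for all
$\ox,\hat x\in\mathcal P$, and the weak cluster point is again unique.

The limits are measurable because the spaces are separable. This proves \ref{t:1i} and \ref{t:1ii}.
Finally, for every $(\ox,\ov)\in\KT$, the monotonicity of $A^{-1}$ and \eqref{e:res} give
\[
\scal{x_n'-\ox}{Bx_n'-B\ox}\leq\scal{x_n'-\ox}{a_n}+\scal{v_n'-\ov}{b_n}\to0.
\]
By cocoercivity and $x_n-x_n'\to0$, we get $Bx_n\to B\ox$ for every $\ox\in\mathcal P$. In particular,
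$B$ is constant on $\mathcal P$. The summability in \ref{t:1iii} now follows from \eqref{e:sum} and
$m_n\geq\beta\|Bx_n-B\ox\|^2$.
\end{proof}

The choices in the next corollary do not depend on $\beta$ or on $L$.

\begin{corollary}\label{c:1}
Suppose that \eqref{e:noise} holds with a deterministic sequence $(\sigma_n)_{n\in\NN}$. In each of the
following cases, $(x_n,v_n)_{n\in\NN}$ converges weakly a.s.\ to an $\KT$-valued random variable.
\begin{enumerate}
\item\label{c:1i} $\sigma_n\to0$, $\lambda_n=1$ and $\tau_n=\gamma_n^2$, for a suitable nonincreasing
sequence $(\gamma_n)_{n\in\NN}$ that depends only on $(\sigma_n)_{n\in\NN}$.
\item\label{c:1ii} $\sigma_n^2=O(n^{s})$ for some $s<1/2$, $\gamma_n=(n+1)^{-1/4}$, and
$\lambda_n=\tau_n=\gamma_n^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For \ref{c:1i}, split $\NN$ into consecutive intervals $I_0,I_1,\dots$ of strictly increasing lengths such
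that $\sigma_n^2\leq2^{-k}$ on $I_k$ for $k\geq1$. Set $\gamma_n^2=1/|I_k|$ on $I_k$. In both cases
$\gamma_n\to0$, $\kappa_n\to0$, $\rho_n\equiv1$, and \eqref{e:series} holds.
\end{proof}

\begin{remark}\label{r:1}
We compare Theorem~\ref{t:1} with earlier results and indicate the ideas borrowed from them.
\begin{itemize}
\item Theorem~\ref{t:1} contains \cite[Theorem 3.2]{RVV16}. There, $\lambda_n\equiv1$, $(\gamma_n)$
decreases from $\gamma_0<\beta$ to a positive limit, $(\tau_n)$ increases and is bounded by a number
$\tau$ for which $(\tau U)^{-1}-LP_VL^*$ is positive definite, and the conditional variances are summable
a.s. We may take $\Lambda=\tau^{-1/2}$. Then $(\kappa_n)$ has a limit at most $1$, $(\rho_n)$ decreases to
a positive limit, and \eqref{e:series} holds. If $x_0\notin V$, start from $x_1\in V$.
\item The bound $4/3$, and the idea of reaching it by changing the multiple of $LL^*$ in the dual metric,
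come from \cite{LY17}, where the constant is also shown to be optimal. The identities \eqref{e:hpe}
present the iteration as a noisy, relaxed step of the hybrid extragradient-proximal type \cite{SS99}.
\item The condition $\sum\gamma_n^2=+\infty$ is that of Br\'ezis and Lions \cite{BL78} for the proximal
point algorithm, for which rotations are the classical counterexample. A stochastic version with errors
summable in $L^2$ norm is \cite[Theorem 4.1(iii)]{CM25}. Comparison with exact auxiliary iterates is used
there and in \cite{CCP26}. In Step~2 the comparison point is instead chosen anew at each iteration,
through $\Psi_\rho$.
\item The forward-backward theorem \cite[Theorem 4.1]{CP16} requires $\inf\gamma_n>0$ and, for additive
noise, $\sum\sqrt{\lambda_n}\,\sigma_n<+\infty$. It allows summable biases, resolvent errors, and a
variance term proportional to $\|Bx_n-B\ox\|^2$, which we do not treat.
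\item A long prediction followed by a short update, as in Corollary~\ref{c:1}\ref{c:1ii}, is the principle
of the double step-size extragradient method \cite{HIMM20} for unconstrained equations. Another way to
tolerate constant variance is to reorder a splitting method so that the noise enters after the resolvent,
as in the stochastic backward-forward method of \cite{CCP26}. In \eqref{e:alg} the noise enters before the
resolvent. The resulting bias is the source of the term $\tau_n$ in \eqref{e:series}, and we show below that
this term cannot be removed.
\end{itemize}
\end{remark}

\section{Necessity of the conditions}\label{s:nec}
Only the products $\tau_nU$ appear in \eqref{e:alg}, so we normalize $\Lambda=1$. In all the examples of
this section $B=0$, $V=\HH$, $U=\Id$ and $\|L\|\leq1$. The starting point is deterministic, the $r_n$ are
independent and centered, and $\FF_n=\sigma(r_0,\dots,r_{n-1})$. We call the iteration \emph{exact} if
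$r_n\equiv0$. We begin with an inequality for a rotation, valid for arbitrary parameters.

\begin{lemma}\label{l:rot}
Let $\HH=\GG=\mathbb C$, viewed as a real Hilbert space, let $L=\Id$, and let $Ax=-\mathrm itx$ with $t>0$,
so that $\mathcal P=\{0\}$. Let $x_N^\circ$ be the $N$th exact primal iterate from
$(x_0,v_0)=(1,-\mathrm it)$. For $n\leq N$, let $\varphi_{n,N}$ be the value of $x_N$ when the exact
iteration is started at time $n$ from $(1,0)$. Then
\begin{equation}\label{e:rot}
|x_N^\circ|^2+t^2\sum_{n=0}^{N-1}\lambda_n(2-\lambda_n)\gamma_n^2|\varphi_{n,N}|^2\geq1.
\end{equation}
\end{lemma}
\begin{proof}
Replacing $(v_n,w_n,\gamma_n)$ by $(v_n/t,w_n/t,t\gamma_n)$, we may assume that $t=1$. With
$s=\tau/\gamma$, an exact step reads
\[
w=\frac{sx+(1-s\gamma)v}{1+\mathrm is},\qquad x_{n+1}=x-\lambda\gamma w,\qquad
v_{n+1}=(1-\lambda)v+\lambda w.
\]
It is complex linear, so $x_N=\varphi_nx_n+\psi_nv_n$ with $\varphi_n=\varphi_{n,N}$ and some
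$\psi_n\in\mathbb C$. Define $\zeta$ by $\psi_{n+1}=\gamma\varphi_{n+1}+(s^{-1}+\mathrm i)\zeta$.
Substituting the step in $\varphi_{n+1}x_{n+1}+\psi_{n+1}v_{n+1}$ gives
\[
\varphi_n=\varphi_{n+1}+\lambda\zeta,\qquad
\psi_n=\psi_{n+1}-\lambda\big(\gamma\varphi_{n+1}+(\gamma+\mathrm i)\zeta\big).
\]
With $c=\overline{\varphi_{n+1}}\zeta$, it follows that
\begin{align*}
|\varphi_n|^2-|\varphi_{n+1}|^2&=2\lambda\Real c+\lambda^2|\zeta|^2,\\
\Imag(\overline{\varphi_n}\psi_n)-\Imag(\overline{\varphi_{n+1}}\psi_{n+1})
&=-\lambda(\Real c+\gamma\Imag c)+\lambda(1-\lambda)(|\zeta|^2-\gamma\Imag c).
\end{align*}
Set $H_n=|\varphi_n|^2+2\Imag(\overline{\varphi_n}\psi_n)$. Since
$\Imag c=\Imag(\overline{\varphi_n}\zeta)$,
\[
H_n-H_{n+1}=\lambda(2-\lambda)\big(|\zeta|^2-2\gamma\Imag(\overline{\varphi_n}\zeta)\big)
\geq-\lambda(2-\lambda)\gamma^2|\varphi_n|^2.
\]
Sum over $n<N$, and use $H_N=1$ and $H_0\leq|\varphi_0-\mathrm i\psi_0|^2=|x_N^\circ|^2$.
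\end{proof}

Fix $\beta$, admissible parameters $(\gamma_n,\tau_n,\lambda_n)_{n\in\NN}$, and a deterministic
nonnegative sequence $(\sigma_n)_{n\in\NN}$. An \emph{instance} is a choice of the remaining data in
Problem~\ref{p:1} and Algorithm~\ref{a:1} such that $\|U^{1/2}LP_V\|\leq1$ and \eqref{e:noise} holds for
a filtration to which the iterates are adapted. The boundedness assumptions in the next theorem are
automatic when $\lambda_n\equiv1$. The one in \ref{t:2i} is also automatic when $(\sigma_n)_{n\in\NN}$ is
bounded.

\begin{theorem}\label{t:2}
The following hold.
\begin{enumerate}
\item\label{t:2i} Suppose that $(\tau_n/\lambda_n)_{n\in\NN}$ or $(\tau_n\sigma_n)_{n\in\NN}$ is bounded.
Then $(x_n,v_n)_{n\in\NN}$ converges weakly a.s.\ to a $\mathcal P\times\mathcal D$-valued random
variable for every instance if and only if the three conditions in \eqref{e:new} hold.
\item\label{t:2ii} Suppose that $(\tau_n/\lambda_n)_{n\in\NN}$ is bounded. Then $(x_n)_{n\in\NN}$
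converges weakly a.s.\ to a $\mathcal P$-valued random variable for every instance satisfying
\eqref{e:cq} if and only if
\[
\sum_{n\in\NN}\lambda_n\gamma_n^2=+\infty\quad\text{and}\quad
\sum_{n\in\NN}\lambda_n^2\gamma_n^2\sigma_n^2<+\infty.
\]
\item\label{t:2iii} If $\inf_n\rho_n=0$, there is an exact instance in which no weak cluster point of
$(x_n)_{n\in\NN}$ belongs to $\mathcal P$. Thus \eqref{e:cq} cannot be omitted in this case.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency in \ref{t:2i} and \ref{t:2ii} follows from Theorem~\ref{t:1}. For the rest we give four
examples. Set $K=\prod_n(1+\eta_n)$. By \eqref{e:fejer}, the exact iteration satisfies
\begin{equation}\label{e:det}
(\forall\oz=(\ox,\ov)\in\KT)(\forall n\geq N\geq n_0)\quad
\|x_n-\ox\|^2\leq K\|\zz_N-\oz\|_{\rho_N}^2,
\end{equation}
where $n_0$ depends only on $\beta$ and the parameters.

\medskip\noindent\emph{Case 1: $\sum\lambda_n^2\gamma_n^2\sigma_n^2=+\infty$.}
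Take $\HH=\GG=\RR$, $L=0$, $A=\Id$, and $r_n$ Gaussian with variance $\sigma_n^2$. Then \eqref{e:cq}
holds. The variable $x_N=x_0-\sum_{n<N}\lambda_n\gamma_nr_n$ is Gaussian with variance tending to
$+\infty$, so it does not converge even in law.

\medskip\noindent\emph{Case 2: $\sum\lambda_n\gamma_n^2<+\infty$.}
Take the exact iteration of Lemma~\ref{l:rot}, for which \eqref{e:cq} holds. Since resolvents are
nonexpansive, each of the first $n_0$ steps is a linear map with norm bounded independently of $t$.
Together with \eqref{e:det} for $\oz=0$, this gives $|\varphi_{n,N}|\leq R$ with $R$ independent of $n$,
$N$ and $t$. Choose $t$ such that $2t^2R^2\sum\lambda_n\gamma_n^2\leq1/2$. By \eqref{e:rot},
$|x_N^\circ|^2\geq1/2$ for all $N$, whereas $\mathcal P=\{0\}$.

Cases 1 and 2 complete the proof of \ref{t:2ii}.

\medskip\noindent\emph{Case 3: $\inf\rho_n=0$.}
For an integer $k\geq1$ and a number $t_k\in\left]0,1\right]$, consider the problem on $\RR\times\RR^2$
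defined by
\[
L_kx=(t_kx,0),\qquad A_k^{-1}(v^{(1)},v^{(2)})=\frac{t_k}{k}(v^{(2)},-v^{(1)}).
\]
Its Kuhn--Tucker points are $(x,(0,kx))$, $x\in\RR$. Run the exact iteration from $\zz_0=(1,(0,0))$ and
set $\oz=(1,(0,k))$. Choose $N\geq n_0$ such that $K\|\zz_0-\oz\|_{\rho_N}^2=K\rho_Nk^2<1/4$. As
$t_k\to0$, each of the first $N$ steps tends to the identity map. We can therefore fix $t_k$ such that
$K\|\zz_N-\oz\|_{\rho_N}^2\leq1/4$. By \eqref{e:det}, $x_n\geq1/2$ for all $n\geq N$.

Now take the Hilbert direct sum of these problems over $k\geq1$. Then $\|L\|\leq1$, the operator $A^{-1}$
is bounded and skew, hence maximally monotone, and
\[
\mathcal P=\big\{(x^{(k)})_{k\geq1}\in\ell^2\ \big|\ (kx^{(k)})_{k\geq1}\in\ell^2\big\}.
\]
Start from $x_0=(1/k)_{k\geq1}$ and $v_0=0$. By linearity, every weak cluster point $x$ of $(x_n)$
satisfies $kx^{(k)}\geq1/2$ for all $k$. Hence $x\notin\mathcal P$, which proves \ref{t:2iii}.

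Cases 1--3 prove \ref{t:2i} when $(\tau_n/\lambda_n)$ is bounded. Only the following case remains.

\medskip\noindent\emph{Case 4: $\inf\rho_n>0$, $(\tau_n\sigma_n)$ is bounded, and
$\sum\lambda_n\gamma_n^2\tau_n\sigma_n^2=+\infty$.}
Set $\pi_n=\min\{1,\tau_n^2\sigma_n^2\}/9$. Since $\gamma_n^2\tau_n=\rho_n\tau_n^2$, we have
$\sum\lambda_n\pi_n=+\infty$. Split $\NN$ into consecutive finite intervals $I_1,I_2,\dots$ such that
$\sum_{n\in I_k}\lambda_n\pi_n\geq k^2$. Let $(X_n)$ be independent Bernoulli variables with means
$(\pi_n)$, and set
\[
r_n=3(-1)^k\tau_n^{-1}(X_n-\pi_n)\qquad(n\in I_k).
\]
Then $\E r_n=0$ and $\E r_n^2\leq\sigma_n^2$. The variable $Y_k=\sum_{n\in I_k}\lambda_nX_n$ has variance
at most $\E Y_k$, and $\E Y_k\geq k^2$. By Chebyshev's inequality, the event $\{Y_k<k^2/2\}$ has
probability at most $4/k^2$. So $Y_k\to+\infty$ a.s.\ by the Borel--Cantelli lemma.

Take $\HH=\RR$, $\GG=\RR^2$, $Lx=(x,0)$, and let $A^{-1}$ be the normal cone operator of the strip
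$\{v\mid|v^{(1)}-v^{(2)}|\leq1\}$. Then $\mathcal P=\{0\}$ and $\mathcal D=\{0\}\times[-1,1]$. The
resolvent in \eqref{e:alg} is the projector onto the strip. With the nondecreasing function
$S(s)=\operatorname{sign}(s)(|s|-1)^+$, we obtain
\[
v_{n+1}^{(2)}=v_n^{(2)}+\frac{\lambda_n}2S\big(\varepsilon_n-v_n^{(2)}-\tau_nr_n\big),\qquad
\varepsilon_n=(1-\tau_n)v_n^{(1)}+\frac{\gamma_n}{\rho_n}x_n.
\]
Suppose that, for some outcome, $Y_k\to+\infty$ and $(x_n,v_n)\to(0,(0,c))$. Then $\varepsilon_n\to0$.
Assume that $c\geq0$, and let $k$ be even and large. For $n\in I_k$, the argument of $S$ equals
$\varepsilon_n-v_n^{(2)}+3\pi_n-3X_n\leq1-3X_n$, and $S(1-3X_n)=-X_n$. Thus $v_n^{(2)}$ decreases by at
least $Y_k/2$ along $I_k$, which contradicts convergence. If $c\leq0$, the symmetric argument applies to
odd $k$. Hence convergence to a point of $\mathcal P\times\mathcal D$ has probability zero.
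\end{proof}

For $\lambda_n\equiv1$ and $\sigma_n\equiv\sigma>0$, the two series conditions are incompatible. The
next result shows that non-admissible step-sizes do not help. So Corollary~\ref{c:1}\ref{c:1i} does not
extend to constant variance, and relaxation is needed in Corollary~\ref{c:1}\ref{c:1ii}.

\begin{proposition}\label{p:imp}
Consider the problem and the starting point of Lemma~\ref{l:rot} with $t=1$, and let the $r_n$ be real
Gaussian variables with variance $\sigma^2>0$. If $\lambda_n\equiv1$, then, for all positive sequences
$(\gamma_n)_{n\in\NN}$ and $(\tau_n)_{n\in\NN}$,
\[
(\forall N\in\NN)\quad\E|x_N|^2\geq\min\{1,\sigma^2\},
\]
and $(x_n)_{n\in\NN}$ does not converge in probability to the solution $0$.
\end{proposition}
\begin{proof}
Without relaxation, a noisy step from $(x_n,v_n)$ is an exact step from $(x_n-\gamma_nr_n,v_n)$. Hence
$x_N=x_N^\circ-\sum_{n<N}\gamma_n\varphi_{n,N}r_n$ and
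\[
\E|x_N|^2=|x_N^\circ|^2+\sigma^2\sum_{n<N}\gamma_n^2|\varphi_{n,N}|^2.
\]
The bound follows from \eqref{e:rot}. Finally, $x_N$ is a Gaussian vector in $\RR^2$, and such vectors
tend to $0$ in probability only if they do so in mean square.
\end{proof}

\begin{remark}
When $\rho_n\to0$, the dual iterates may diverge even under \eqref{e:cq} and \eqref{e:series}. Take
$\HH=\GG=\RR$, $L=\Id$, $A^{-1}=0$ and $\tau_n=\lambda_n=1$. Then $x_n=0$ and $v_{n+1}=-r_n$ for
$n\geq1$. Let $\gamma_n^2=\sigma_n^2=1/(n+1)$, and let $r_n$ take each of the values $\pm1$ with
probability $\sigma_n^2/2$ and the value $0$ otherwise. Almost surely, both values $\pm1$ occur infinitely
often.
\end{remark}

\section{Application to sums of composite operators}\label{s:appl}
Sums of composite operators are treated in \cite[Corollary 5.3]{RVV16} under summable variances.
Theorem~\ref{t:1} applies to them through a product space. We write down the version that uses one sample
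per iteration.

\begin{problem}\label{p:2}
Let $\HH,\GG_1,\dots,\GG_m$ be separable real Hilbert spaces and let $B\colon\HH\to\HH$ be cocoercive. For
$1\leq i\leq m$, let $\omega_i>0$, let $A_i\colon\GG_i\to2^{\GG_i}$ be maximally monotone, and let
$L_i\colon\HH\to\GG_i$ be linear and bounded. Assuming that one exists, find $(x,v_1,\dots,v_m)$ such that
\begin{equation}\label{e:kt2}
Bx+\sum_{i=1}^m\omega_iL_i^*v_i=0\quad\text{and}\quad v_i\in A_i(L_ix)\quad(1\leq i\leq m).
\end{equation}
\end{problem}

\begin{corollary}\label{c:2}
In Problem~\ref{p:2}, let $(\zeta_n)_{n\in\NN}$ be independent and identically distributed in a
measurable space $Z$. Let $b\colon\HH\times Z\to\HH$ be measurable and suppose that, for some $c>0$ and
all $x\in\HH$,
\[
\E[b(x,\zeta_0)]=Bx\quad\text{and}\quad\E\|b(x,\zeta_0)\|^2\leq c(1+\|x\|^2).
\]
Set $\gamma_n=(n+1)^{-1/4}$ and, from any deterministic starting point, iterate
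\begin{equation}\label{e:alg2}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
r_n=b(x_n,\zeta_n)\\
p_n=x_n-\gamma_n\big(r_n+\sum_{i=1}^m\omega_iL_i^*v_{i,n}\big)\\
\text{for }i=1,\dots,m\\
\left\lfloor
\begin{array}{l}
w_{i,n}=J_{\gamma_nA_i^{-1}}(v_{i,n}+\gamma_nL_ip_n)\\
v_{i,n+1}=v_{i,n}+\gamma_n^2(w_{i,n}-v_{i,n})
\end{array}
\right.\\[3mm]
x_{n+1}=x_n-\gamma_n^3\big(r_n+\sum_{i=1}^m\omega_iL_i^*w_{i,n}\big).
\end{array}
\right.
\end{equation}
Then $(x_n,v_{1,n},\dots,v_{m,n})_{n\in\NN}$ converges weakly a.s.\ to a random solution of
\eqref{e:kt2}.
\end{corollary}
\begin{proof}
Give $\GG=\GG_1\times\dots\times\GG_m$ the scalar product $\sum_i\omega_i\scal{v_i}{w_i}$. Set $V=\HH$,
$U=\Id$, $A=A_1\times\dots\times A_m$ and $Lx=(L_ix)_{1\leq i\leq m}$. Then
$L^*v=\sum_i\omega_iL_i^*v_i$, the set $\KT$ is described by \eqref{e:kt2}, and \eqref{e:alg2} is
\eqref{e:alg} with $\lambda_n=\tau_n=\gamma_n^2$. By induction, each $r_n$ is square integrable.
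Condition \eqref{e:noise} holds with $\FF_n=\sigma(\zeta_0,\dots,\zeta_{n-1})$ and $\sigma_n^2=c$. Apply
Corollary~\ref{c:1}\ref{c:1ii}.
\end{proof}

\begin{remark}
Suppose that $B=\nabla h$ for a convex function $h$ with Lipschitz gradient, and that $A_i=\partial g_i$
for proper lower semicontinuous convex functions $g_i$. Then the resolvents in \eqref{e:alg2} are the
proximity operators of $\gamma_ng_i^*$. The primal limit minimizes $h+\sum_i\omega_i\,g_i\circ L_i$, and
the dual limit solves the associated Fenchel--Rockafellar dual problem.
\end{remark}

\end{document}
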